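# Simultaneously IO- and AO-Robust Filtering: Exact Delay and Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Gaussian state space models in which each observation may be replaced by an arbitrary value with probability $r<1/2$, while the state is hit by shocks. A filter whose mean squared error stays bounded under the observation outliers needs at least $(\tau+o(1))\log\Delta$ steps to follow a shock of size $\Delta$. We compute the best constant $\tau$ for time-invariant models of any dimension. We construct a filter which comes arbitrarily close to this constant and, in the ideal model, arbitrarily close to the Kalman filter.

The same construction applies to the minimax problem for both types of outliers at once. In non-explosive models the minimax risk is, up to constants, the square of an explicit Orlicz norm of the shock size. For a random walk with independent shocks of size $\xi$, it is finite exactly when $E\,\xi^2\log(e+\xi)<\infty$. In explosive models there is a critical moment exponent between 2 and 4, which we determine.

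## 1. Introduction

Since Fox (1972), time series analysis has distinguished two kinds of outliers. Additive outliers (AO's) spoil single observations and should be ignored. Innovation outliers (IO's) move the state and should be followed. Robust Kalman filters go back at least to Masreliez and Martin (1977); for surveys see Kassam and Poor (1985) and Schick and Mitter (1994).

Ruckdeschel (2010a) solves the one-step minimax problem for the mean squared error (MSE) for each kind alone, and points out that handling both must entail a delay. Several filters have been designed for the joint problem. Among them are the heuristic hybrid filter of Ruckdeschel (2010b) and the procedures of Gandhi and Mili (2010) and Fisch, Eckley and Fearnhead (2020). To our knowledge, two basic questions have remained open. How long must the delay be? When is the joint minimax MSE finite?

The closest theoretical results concern neighboring problems. Chen, Koehler, Moitra and Yau (2022) bound the excess risk under arbitrary outliers at random times, for Gaussian innovations and power-bounded transition matrices. Park and Sahai (2013) find the critical probability for observations that are lost at known times. In change detection, Lorden (1971) shows that the optimal delay is the logarithm of the time to a false alarm, divided by a Kullback–Leibler divergence. Tang, Chen, Li and Yu (2026) obtain the minimax delay for a change of mean under contamination, up to logarithmic factors.

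We answer both questions for time-invariant linear models, apart from boundary cases in explosive models. Theorem 3.4 gives the delay with its exact constant. Theorem 4.1 gives two-sided bounds for the joint minimax risk. The lower bounds hold for all measurable filters and all fixed-lag smoothers. The upper bounds hold uniformly in time, even against AO's chosen with full knowledge of the process. By Proposition 3.6, they cost arbitrarily little in the ideal model.

## 2. General setup

### 2.1. Ideal model

The state in $\mathbb R^p$ and the observation in $\mathbb R^q$ follow

$$X^{\rm id}_t=FX^{\rm id}_{t-1}+v_t,\qquad Y^{\rm id}_t=ZX^{\rm id}_t+\varepsilon_t,\qquad t\ge1.\tag{2.1}$$

The variables $X_0\sim\mathcal N_p(0,Q_0)$, $v_t\sim\mathcal N_p(0,Q)$ and $\varepsilon_t\sim\mathcal N_q(0,V)$ are independent. All matrices are known and may be singular. To avoid trivialities, $F$ is not nilpotent.

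We write $X_{t|t}$ for the Kalman filter and $H_b(x)=x\min\{1,b/|x|\}$ for Huberization.

### 2.2. Deviations from the ideal model

Both kinds of outliers act together:

$$X^{\rm re}_t=FX^{\rm re}_{t-1}+v_t+d_t,\qquad X_0^{\rm re}=X_0,\tag{2.2}$$

$$Y^{\rm re}_t=(1-U_t)(ZX^{\rm re}_t+\varepsilon_t)+U_tY^{\rm di}_t.\tag{2.3}$$

In a *situation of radius $r'$*, the $U_t$ are i.i.d. ${\rm Bin}(1,r')$ and independent of $(X_0,v,\varepsilon,d)$. The values $Y^{\rm di}_t$ may depend on all other variables, past and future. This covers the classical AO's and the substitutive outliers of Ruckdeschel (2010a). The $d_t$ are the IO's.

Throughout we fix a design radius $0<r<1/2$. For a random variable $\xi\ge0$, let $\mathcal U(r,\xi)$ consist of all situations of radius at most $r$ with

$$P(|d_t|>x)\le P(\xi>x)\qquad\text{for all }t,x.\tag{2.4}$$

Thus $P(\xi>0)$ is the IO radius. Dependent $d_t$ are allowed and produce patches and trends. The subset on which the $d_t$ are mutually independent is $\mathcal U^{\rm ind}(r,\xi)$. The pure AO neighborhood is $\mathcal U(r)=\mathcal U(r,0)$.

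A *procedure with lag $L\ge0$* is a sequence $f$ of measurable functions $f_t=f_t(Y_1^{\rm re},\dots,Y^{\rm re}_{t+L})$. It is a *filter* if $L=0$. Its risk on a neighborhood $\mathcal U$ is

$$R(f,\mathcal U)=\sup_{\mathcal U}\,\sup_t E|X^{\rm re}_t-f_t|^2.\tag{2.5}$$

We call $f$ *AO-robust* if $R(f,\mathcal U(r))<\infty$.

### 2.3. Modes and their visibility

Some quotients of nonzero eigenvalues of $F$ may be roots of unity. Let $m\ge1$ be the least common multiple of their orders. A *mode* is a nonzero eigenvalue $\mu$ of $F^m$. By the choice of $m$, no quotient of two distinct modes is a root of unity.

Let $E_\mu\subset\mathbb C^p$ be the generalized eigenspace of $\mu$ and $P_\mu$ its spectral projector. Put $\varrho_\mu=|\mu|^{1/m}$. The matrix $F$ acts invertibly on $E_\mu$. For $x\in E_\mu$ and a residue $a\in\{0,\dots,m-1\}$ define the seminorm

$$\|x\|_a=\max_{0\le l<p}|ZF^{-a-ml}x|.\tag{2.6}$$

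By Cayley–Hamilton, $\|x\|_a=0$ iff $ZF^{-i}x=0$ for all integers $i\equiv a \pmod m$. Call $\{a:\|x\|_a>0\}$ the *support* of $x$. Let $\mathcal A_\mu$ be the family of supports of nonzero vectors in $E_\mu$. The *visibility* of the mode is

$$\kappa_\mu=\min\{|A|/m:\ A\in\mathcal A_\mu\}.\tag{2.7}$$

It is the smallest fraction of time for which a disturbance in this mode shows in the observations. In other notation, it appears in the eigenvalue cycles of Park and Sahai (2013). In an observable model with $m=1$, all visibilities equal 1.

For $0\le r'\le r$ and $0<s<1$ put

$$G_{r'}(s)=r^{1-s}(1-r')^s+(1-r)^{1-s}(r')^s,\qquad G=G_r.\tag{2.8}$$

On $[1/2,1)$, the function $G$ increases strictly from $2\sqrt{r(1-r)}$ to 1. Our standing condition is

$$\varrho_\mu^2\,G(1/2)^{\kappa_\mu}<1\qquad\text{for every mode }\mu.\tag{2.9}$$

If $F$ has spectral radius at most 1, this is just detectability. In general it is necessary up to the case of equality, by Theorem 4.1(3).

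## 3. A robust filter with optimal delay

### 3.1. Definition

A wrong decision between two states at distance $e^n$ costs about $e^{2n}$. We can therefore afford it with a probability slightly below $e^{-2n}$. To test a candidate state, we go back in time until either the observations that agree with it or those that disagree are too many to be AO's at this significance level.

Fix a tuning constant $0<\delta<1-2r$. A *track* is a sequence $z_0,\dots,z_J\in\mathbb R^p$ with $z_{i-1}=Fz_i$. Here $z_i$ is a guess for the state at time $t-i$. The first lemma says that a track which often has small output must itself be small.

**Lemma 3.1.** *There is $K=K(F,Z,\delta)$ with the following property, for every mode $\mu$, residue $a$, track $z$ and $D>0$. Suppose that $|Zz_i|\le D\varrho_\mu^{-i}$ for more than $\delta N+K$ of the lags $i=a,a+m,\dots,a+(N-1)m$, all of which are at most $J$. Then $\|P_\mu z_0\|_a\le KD$.*

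For a *level* $n\ge1$, define the binomial quantile

$$\beta_n(u)=\min\{b\in\mathbb N_0:\ P({\rm Bin}(u,r)>b)\le e^{-(2+\delta)n}\}.\tag{3.1}$$

Hoeffding's inequality gives $\beta_n(u)\le ru+\sqrt{(2+\delta)nu/2}$. We can therefore fix an integer $\bar u$ such that

$$2\beta_n(u)+\delta u+mK<u\qquad\text{for }u=\bar un\text{ and all }n\ge1.\tag{3.2}$$

**Voting step.** Put $Y^{\rm re}_{t'}=0$ for $t'\le0$. Fix a time $t$, a mode with $\kappa_\mu>0$ and a level $n$. For a given track, a lag $i\le J$ is a *hit* if

$$|Y^{\rm re}_{t-i}-Zz_i|_\infty\le e^n\varrho_\mu^{-i},$$

and a *miss* otherwise.

For $A\in\mathcal A_\mu$, list the lags $i\ge0$ with residue in $A$ in increasing order, and call them the $A$-lags. The track *passes test $A$* if, for some $u$, the first $u$ $A$-lags are at most $J$ and the following hold:

1. For every $u'\le u$, at most $\beta_n(u')$ of the first $u'$ $A$-lags are misses.
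2. More than $\beta_n(u)+\delta u+mK$ of the first $u$ $A$-lags are hits.

Let $\mathcal C_n\subset E_\mu$ be the set of all $P_\mu z_0$, where $z$ is a track with $J\le m\bar un$ that passes every test $A\in\mathcal A_\mu$.

**Lemma 3.2.** *There is $K_1=K_1(F,Z,\delta)$ such that, whatever the observations, ${\rm diam}\,\mathcal C_n\le K_1e^n$. Moreover, $0\in\mathcal C_n$ for $n\ge n_t:=\lceil t\log(1/r)/2\rceil$.*

**Correction step.** For $n\ge n_t$ set $x_n=\check x_n=0$. For $n=n_t-1,\dots,1$ choose $\check x_n\in\mathcal C_n$ measurably, or put $\check x_n=x_{n+1}$ if $\mathcal C_n$ is empty. Then set

$$x_n=x_{n+1}+H_{b_n}(\check x_n-x_{n+1}),\qquad b_n=4(K_1+1)e^n.\tag{3.3}$$

The *voting filter* $\hat X_t$ is the real part of the sum of the final values $x_1$ over all modes with $\kappa_\mu>0$.

**Remark 3.3.** (a) The filter depends only on $F$, $Z$, $r$ and $\delta$. It uses no information about the IO's.

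(b) Its ingredients are classical. Fitting by consensus goes back to Fischler and Bolles (1981), stopping boundaries of this shape to Schwarz (1962), and comparison across scales to Lepski (1990). Step (3.3) is the clipped correction of the rLS filter of Ruckdeschel (2010a), run over scales instead of time.

(c) For given $n$ and $J$, the hits are determined by the position of $z_J$ relative to at most $2q(J+1)$ hyperplanes. It suffices to examine one point in each of the $O(n^p)$ faces of this arrangement. This yields a measurable choice of $\check x_n$ and, for a fixed model, a number of arithmetic operations polynomial in $t$.

### 3.2. Optimality of the delay

Consider deterministic IO's such that, at time $t$,

$$|d_{t-j}|\le e^{j/\tau}\qquad(0\le j<t).\tag{3.4}$$

There may be any number of them, but each IO of size $\Delta$ is at least $\tau\log\Delta$ steps old.

We say that $f$ has *delay $\tau$ in probability* at radius $r'$ if the errors $X_t^{\rm re}-f_t$ are tight, uniformly over all $t$ and all situations of radius $r'$ satisfying (3.4). It has *delay $\tau$ in mean square* if these errors have uniformly bounded second moments.

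**Delay problem.** Minimize $\tau$ among all AO-robust procedures.

Let ${\rm kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Define

$$I_{\rm P}(r')={\rm kl}(1-r',r),\qquad I_{\rm MS}(r')=\sup_{0<s<1}\big(-\log G_{r'}(s)\big).\tag{3.5}$$

The second quantity is the information number of Chernoff (1952). For $\bullet\in\{{\rm P},{\rm MS}\}$ put

$$\boxed{\ \tau_\bullet(r')=\max_\mu\ \frac{2}{\kappa_\mu I_\bullet(r')-2\log\varrho_\mu}\ }\tag{3.6}$$

Both quantities in (3.5) are at least $-\log G(1/2)$, so the denominators are positive under (2.9).

**Theorem 3.4 (Exact delay).** *Assume (2.9) and let $0\le r'\le r$. Understand delay in probability if $\bullet={\rm P}$, and in mean square if $\bullet={\rm MS}$.*

1. *If $0<\tau<\tau_\bullet(r')$, no AO-robust procedure, whatever its lag, has delay $\tau$ at radius $r'$. A single IO at any prescribed time suffices to show this. There are $\eta>0$ and, for each $j$, such a situation with an IO of size $\Delta=e^{j/\tau}$ for which the following holds $j$ steps later, as $j\to\infty$. For $\bullet={\rm P}$, the error exceeds $\Delta^\eta$ with probability tending to 1. For $\bullet={\rm MS}$, the MSE eventually exceeds $\Delta^\eta$.*
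2. *If $\tau>\tau_\bullet(r')$, then for all sufficiently small $\delta$ the voting filter is AO-robust and has delay $\tau$ at radius $r'$.*

**Example.** In the local level model ($F=Z=1$) and the local linear trend model we have $m=\kappa_\mu=\varrho_\mu=1$. The optimal delays are as follows.

| Actual radius | Recovery | Optimal $\tau$ | Extra steps per factor 10 in $\Delta$, for $r=0.1$ |
|---|---|---|---|
| $0$ | either sense | $2/\log(1/r)$ | 2.0 |
| $r$ | in probability | $2/\big((1-2r)\log\frac{1-r}r\big)$ | 2.6 |
| $r$ | in mean square | $4/\log\frac1{4r(1-r)}$ | 9.0 |

For a monthly pattern, let $F$ be the cyclic shift of $\mathbb R^{12}$ and let $Z$ read one coordinate. Then $\kappa_\mu=1/12$, and all delays are twelve times as long.

**Remark 3.5.** (a) No fixed delay is enough. Suppose a procedure recovers from an IO of any size within a fixed number of steps, even if only in the absence of AO's. By part (1), its MSE is unbounded on every AO neighborhood of positive radius. This is a limitation of any rule that accepts a new level after a fixed number of concordant observations.

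(b) Bounded corrections err in the other direction. In the local level model, the rLS moves by at most its clipping height per step, so its delay is linear in $\Delta$.

(c) The proof of part (1) uses only independent AO's with laws $\mathcal N_q(\theta_t,V)$ for deterministic $\theta_t$. The optimal delay is thus the same for classical AO's as for the most general ones in (2.3).

### 3.3. Back in the ideal model

One more Huberization restores efficiency. Put

$$\tilde X_t=\hat X_t+H_b(X_{t|t}-\hat X_t).$$

Since $|\tilde X_t-\hat X_t|\le b$, this filter inherits the AO-robustness and the delays of $\hat X$.

**Proposition 3.6.** *Assume (2.9) and let $\delta$ be sufficiently small. Then in the ideal model*

$$\lim_{b\to\infty}\ \sup_t\big(E|X^{\rm id}_t-\tilde X_t|^2-E|X^{\rm id}_t-X_{t|t}|^2\big)=0.$$

## 4. Joint IO- and AO-optimality

**Joint minimax problem.** Fix a lag $L\ge0$. For $\mathcal U=\mathcal U^{\rm ind}(r,\xi)$ or $\mathcal U=\mathcal U(r,\xi)$, find $R^*(\mathcal U)=\inf_fR(f,\mathcal U)$, the infimum being over all procedures with lag $L$.

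Let $\varrho(F)$ be the spectral radius. If $\varrho(F)=1$, let $k$ be the size of the largest Jordan block with an eigenvalue of modulus 1. Define

$$\Psi_\alpha(x)=x^2\log^\alpha(e+x),\qquad\|\xi\|_{\Psi_\alpha}=\inf\{\sigma>0:E\Psi_\alpha(\xi/\sigma)\le1\},$$

and write $\|\xi\|_\gamma=(E\xi^\gamma)^{1/\gamma}$.

Under (2.9), each mode with $\varrho_\mu>1$ determines a unique $\gamma_\mu\in(2,4)$ through

$$\varrho_\mu^2\,G(2/\gamma_\mu)^{\kappa_\mu}=1.\tag{4.1}$$

Let $\gamma^*$ be the largest of these numbers.

**Theorem 4.1 (Joint minimax risk).** *In the following, $c,C>0$ do not depend on the law of $\xi$.*

1. *Assume (2.9) and $\varrho(F)\le1$. Then*
$$c\,\|\xi\|_{\Psi_\alpha}^2\le R^*(\mathcal U)\le C\,(1+\|\xi\|^2_{\Psi_\alpha}),$$
*where*
$$\alpha=\begin{cases}0&\text{if }\varrho(F)<1,\\2k-1&\text{if }\varrho(F)=1\text{ and }\mathcal U=\mathcal U^{\rm ind}(r,\xi),\\2k&\text{if }\varrho(F)=1\text{ and }\mathcal U=\mathcal U(r,\xi).\end{cases}$$
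*In particular, $R^*(\mathcal U)<\infty$ iff $E\Psi_\alpha(\xi)<\infty$.*
2. *Assume (2.9) and $\varrho(F)>1$, and let $0<\gamma'<\gamma^*<\gamma$. Then for both neighborhoods*
$$c\,\|\xi\|_{\gamma'}^2\le R^*(\mathcal U)\le C\,(1+\|\xi\|_\gamma^2).$$
3. *If $\varrho_\mu^2G(1/2)^{\kappa_\mu}>1$ for some mode and $P(\xi>0)>0$, then $R^*(\mathcal U)=\infty$.*

*The upper bounds are attained by the voting filter with small $\delta$, applied in a suitable unit of length.*

**Example.** Suppose IO's of size at most $\Delta$ occur with probability at most $r_{\rm IO}$. Then

$$\|\xi\|^2_{\Psi_\alpha}\asymp r_{\rm IO}\,\Delta^2\log^\alpha(e/r_{\rm IO}).$$

For independent IO's, $\alpha=1$ in the local level model and $\alpha=3$ in the local linear trend model. If patches are allowed, the exponents are 2 and 4. For the scalar model with $F=1.2$, $Z=1$ and $r=0.1$, equation (4.1) gives $\gamma^*\approx2.66$.

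**Remark 4.2.** Without AO's, a stable linear observer has MSE at most $C(1+E\xi^2)$ in every detectable model. The logarithms in part (1) and the exponent $\gamma^*>2$ in part (2) are therefore caused by the interaction of the two kinds of outliers.

## 5. Conclusion and Outlook

Tracking and attenuation can be achieved together under the MSE criterion. The price is a delay that is logarithmic in the size of the shock, with the constant (3.6). This delay in turn determines how heavy the tails of the IO's may be.

Some questions remain. In explosive models we have not settled equality in (2.9), nor the exact integrability needed at $\gamma^*$. Theorem 4.1(1) gives the risk only up to constants. Finally, the voting filter is not recursive, and our proof of Lemma 3.1 gives a very large $K$. A recursive filter with the same delays would be of practical interest.

## 6. Proofs

Constants $c,C>0$ may change from line to line. They never depend on $t$, $n$, the situation, the law of $\xi$ or the procedure $f$.

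### Proof of Lemma 3.1

By the theorem of Szemerédi (1975), there is an $H$ such that every subset of $H$ consecutive integers with at least $\delta H/2$ elements contains an arithmetic progression with $p+1$ terms. Take $K\ge p+H+pH$.

Let $B=F^m$, considered on $E^\times=\bigoplus_\mu E_\mu$, where it is invertible. For $i\le J-p$ we have $z_i\in E^\times$, hence $z_i=F^{-i}z_0$. Put

$$y_l=ZF^{-a}B^{-l}z_0,\qquad\phi(l)=\mu^lZF^{-a}B^{-l}P_\mu z_0.$$

As $\mu B^{-1}$ is unipotent on $E_\mu$, the function $\phi$ is a vector polynomial of degree less than $p$. After discarding at most $p$ lags, we have $|y_l|\le CD|\mu|^{-l}$ on a set $\mathcal L\subset[0,N)$ of more than $\delta N+K-p$ integers.

Let $1\le g\le H$. Distinct modes have distinct $g$-th powers, so $P_\mu$ is a spectral projector of $B^{-g}$. It is therefore a polynomial $\sum_{j<p}c_{g,j}B^{-gj}$ on $E^\times$, and

$$\mu^{-l}\phi(l)=\sum_{j<p}c_{g,j}\,y_{l+gj}.$$

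Hence $|\phi(l)|\le CD$ whenever $l,l+g,\dots,l+(p-1)g\in\mathcal L$.

Cover $[0,N)$ by $\lceil N/H\rceil$ consecutive blocks of length $H$. The blocks with fewer than $\delta H/2$ points of $\mathcal L$ together hold at most $\delta(N+H)/2$ points. The number $M$ of the other blocks thus satisfies $M\ge\delta N/(2H)+p$. Each of them contains an integer $l\in[0,N)$ with $|\phi(l)|\le CD$.

Taking every $\lfloor M/p\rfloor$-th of these integers gives $p$ nodes at mutual distances at least $\delta N/(2Hp)$. Lagrange interpolation yields

$$|\phi(l)|\le p\,(2Hp/\delta)^{p-1}CD\qquad(0\le l<N).$$

Since $N\ge M\ge p$, this bounds $\|P_\mu z_0\|_a=\max_{l<p}|\mu^{-l}\phi(l)|$ by a multiple of $D$. Enlarging $K$ completes the proof. ∎

### Proof of Lemma 3.2

Let the tracks $z,z'$ pass all tests, and put $x=P_\mu(z_0-z'_0)$. Fix $A\in\mathcal A_\mu$. By symmetry, suppose they pass test $A$ at indices $u$ and $u'$ with $u\le u'$.

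By condition 2 for $z$ and condition 1 for $z'$, more than $\delta u+mK$ of the first $u$ $A$-lags are hits for both. At these lags,

$$|Z(z_i-z_i')|\le2\sqrt q\,e^n\varrho_\mu^{-i}.$$

Let $N_a$ be the number of the first $u$ $A$-lags that have residue $a$. For some $a(A)\in A$, more than $\delta N_{a(A)}+K$ of those with residue $a(A)$ are common hits. Lemma 3.1, applied to $z-z'$, gives $\|x\|_{a(A)}\le2\sqrt q\,Ke^n$.

The set $\Gamma=\{a(A):A\in\mathcal A_\mu\}$ meets the support of every nonzero vector. Hence $\max_{a\in\Gamma}\|\cdot\|_a$ is a norm on $E_\mu$. There are only finitely many possible $\Gamma$, so $|x|\le K_1e^n$.

Now let $n\ge n_t$, and consider the zero track with $J=m\bar un$. It has at most $\min(u,t)$ misses among any $u$ lags. Also,

$$P\big({\rm Bin}(u,r)\ge\min(u,t)\big)\ge r^t>e^{-(2+\delta)n},$$

so $\beta_n(u)\ge\min(u,t)$. Thus condition 1 holds up to $u=\bar un$, and there condition 2 follows from (3.2). ∎

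### Two lemmas for the upper bounds

We drop the superscript "re". Extend the model to the past by $X_{t'}=0$ and $\varepsilon_{t'}=0$ for $t'<0$, by $\varepsilon_0=-ZX_0$, and by $U_{t'}=0$ and $d_{t'}=0$ for $t'\le0$. Then (2.3) holds at all times. For fixed $t$ put

$$\omega_i=X_{t-i}-FX_{t-i-1},\qquad\zeta_i=|\omega_i|+|\varepsilon_{t-i}|.$$

We have $\zeta_i\le\zeta_i^{\rm id}+|d_{t-i}|$, where each moment of the Gaussian part $\zeta_i^{\rm id}$ is bounded uniformly in $i$ and $t$.

Fix a mode and write $\varrho=\varrho_\mu$, $\kappa=\kappa_\mu$. Let $k_\mu$ be the size of the largest Jordan block of $F$ at modulus $\varrho$, and put

$$w_i=(1+i)^{k_\mu-1}\varrho^i.$$

Modes with $\kappa=0$ are estimated by zero. By (2.9) they have $\varrho<1$, and their error is

$$|P_\mu X_t|\le C\sum_{i\ge0}w_i\zeta_i.\tag{6.1}$$

The nilpotent component of $X_t$ is also estimated by zero. It is at most $C\sum_{i<p}\zeta_i$, which has the required moments in every case below.

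Now let $\kappa>0$. Let $S^A_u$ be the number of AO's among the first $u$ $A$-lags. Let $u^A_n$ be the first $u\le\bar un$ with

$$u-S_u^A>\beta_n(u)+\delta u+mK,\tag{6.2}$$

and put $u_n^A=\bar un$ if there is none. Let $J_n$ be the maximum over $A$ of the $u^A_n$-th $A$-lag. Then

$$J_n<m\bar un,\qquad J_n\le m+\max_Au_n^A/\kappa.\tag{6.3}$$

As $J_n$ depends only on the $U$'s, it is independent of the $\zeta_i$. Put $W_n=\sum_{i\le J_n}w_i\zeta_i$.

**Lemma 6.1.** *There are $c_0,C>0$ such that, with $\pi_n=Cne^{-(2+\delta)n}+P(W_n>c_0e^n)$, every situation of radius at most $r$ satisfies*

$$P\big(|P_\mu X_t-x_1|>Ce^N\big)\le\sum_{n\ge N}\pi_n\qquad(N\ge1).$$

*In particular, $E|P_\mu X_t-x_1|^2\le C+C\sum_ne^{2n}\pi_n$.*

*Proof.* Call level $n$ *good* if $\mathcal C_n$ has a point within $e^n$ of $P_\mu X_t$.

Suppose all levels $n\ge N$ are good. For these levels Lemma 3.2 gives $|\check x_n-P_\mu X_t|\le(K_1+1)e^n$, and so $|\check x_n-\check x_{n+1}|\le b_n$. By downward induction, $x_n=\check x_n$ for all $n\ge N$. The remaining corrections add up to at most $\sum_{n<N}b_n$. Hence the error is at most $Ce^N$.

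It remains to show that level $n$ fails to be good with probability at most $\pi_n$. Let $P_\le$ and $P_>$ be the real spectral projectors of $F$ for moduli at most $\varrho$ and greater than $\varrho$. For $j\ge0$,

$$\|F^jP_\le\|\le Cw_j,\qquad\|F^{-j}P_>\|\le C\varrho^{-j}.$$

With $J=J_n$, consider the track $z_i=F^{J-i}P_\le X_{t-J}+F^{-i}P_>X_t$. It satisfies

$$X_{t-i}-z_i=\sum_{i\le l<J}F^{l-i}P_\le\omega_l-\sum_{0\le l<i}F^{l-i}P_>\omega_l.$$

Therefore $\varrho^i(|X_{t-i}-z_i|+|\varepsilon_{t-i}|)\le CW_n$ for $i\le J$. If $W_n\le c_0e^n$ with $c_0$ small, then every lag $i\le J$ without an AO is a hit, and $|P_\mu(X_t-z_0)|\le e^n$.

By (3.1), outside an event of probability at most $2^m\bar un\,e^{-(2+\delta)n}$ we also have $S_u^A\le\beta_n(u)$ for all $A$ and all $u\le\bar un$. Then (3.2) ensures that (6.2) holds at $u_n^A$. The track thus passes each test $A$ at $u=u_n^A$, and the level is good. ∎

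**Lemma 6.2.** *Let $0\le r'\le r$, $0<s<1$ and $\epsilon>0$. For all sufficiently small $\delta$, every situation of radius at most $r'$ satisfies*

$$P(J_n\ge i)\le C\exp\Big\{\epsilon(n+i)+\frac{2(1-s)n+\kappa i\log G_{r'}(s)}s\Big\}$$

*for all $n\ge1$ and all real $i\ge0$.*

*Proof.* We may assume $r'>0$. Indeed, the bound for a positive radius $r''$ also covers radius 0, and $G_{r''}(s)\to G_0(s)$ as $r''\downarrow0$.

Let $\Lambda(h)$ be the log-likelihood ratio of $P_1={\rm Bin}(u,1-r')$ to $P_0={\rm Bin}(u,r)$. It is affine in $h$, with a slope $\ell>0$ that does not depend on $u$. Moreover,

$$E_0e^{s\Lambda}=E_1e^{-(1-s)\Lambda}=G_{r'}(s)^u.$$

Markov's inequality under $P_0$ and (3.1) give

$$s\Lambda(\beta_n(u))\le(2+\delta)n+u\log G_{r'}(s).$$

The variable $u-S_u^A$ is stochastically at least $P_1$. Markov's inequality under $P_1$ therefore yields

$$\begin{aligned}P(u^A_n>u)&\le P_1\big(h\le\beta_n(u)+\delta u+mK\big)\\&\le e^{(1-s)\Lambda(\beta_n(u))+\ell(\delta u+mK)}\,G_{r'}(s)^u\\&\le Ce^{\ell\delta u}\,e^{(2+\delta)(1-s)n/s}\,G_{r'}(s)^{u/s}.\end{aligned}$$

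By (6.3), $J_n\ge i$ forces $u_n^A>u:=\lceil\kappa(i-m)\rceil-1$ for some $A$. If $u\ge1$, sum over $A$ and take $\delta$ small. If $u\le0$, then $i$ is bounded and the claim is trivial. ∎

### Proof of Theorem 3.4(2)

Fix a mode and put $\theta=\log\varrho+1/\tau$. Since $\tau>\tau_\bullet(r')$, we have $\theta<\kappa I_\bullet(r')/2$. By (3.4), for each $\nu\ge1$,

$$\|w_i\zeta_i\|_\nu\le C_\nu(1+i)^{p-1}e^{\theta i}.$$

If $\kappa=0$, then $\theta<0$, and all moments of (6.1) are bounded.

If $\kappa>0$, choose $\lambda>0$ with $\lambda\kappa I_\bullet(r')>2$ and $\lambda\theta<1$. Then

$$P(W_n>c_0e^n)\le P(J_n\ge\lambda n)+P\Big(\sum_{i\le\lambda n}w_i\zeta_i>c_0e^n\Big).$$

The sum on the right has $\nu$-norm at most $C_\nu n^pe^{\lambda\max(\theta,0)n}$. Taking $\nu$ large shows that the last probability is $O(e^{-3n})$.

For the first probability we use Lemma 6.2, with $\epsilon$ and then $\delta$ small.

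- For $\bullet={\rm MS}$, choose $s$ with $-\lambda\kappa\log G_{r'}(s)>2$. This gives $\pi_n\le Ce^{-(2+\eta)n}$ for some $\eta>0$.
- For $\bullet={\rm P}$, note that $-\log G_{r'}(s)/(1-s)\to I_{\rm P}(r')$ as $s\uparrow1$. Choose $s$ with $-\lambda\kappa\log G_{r'}(s)>2(1-s)$. This gives $\pi_n\le Ce^{-\eta n}$ for some $\eta>0$.

By Lemma 6.1, the errors have bounded moments of order $2+\eta/2$ in the first case, and are tight in the second. The bounds hold uniformly over all radii up to $r'$. The first case with $r'=r$ and $d=0$ shows that the filter is AO-robust. ∎

### Proof of Proposition 3.6

In the ideal model, $X_{t|t}=E[X_t\mid Y_1,\dots,Y_t]$. By orthogonality, the excess risk equals

$$E|X_{t|t}-\tilde X_t|^2=E\big(|X_{t|t}-\hat X_t|-b\big)_+^2.$$

The preceding proof bounds a moment of $X_t-\hat X_t$ of order greater than 2, uniformly in $t$. By Jensen's inequality, the same bound holds for its conditional expectation $X_{t|t}-\hat X_t$. The claim follows. ∎

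### A lemma for the lower bounds

The following comparison is a two-point argument in the manner of Huber (1965). Outliers that imitate a second trajectory are also used by Chen et al. (2022, Appendix B). Write ${\rm bin}(h;u,x)=P({\rm Bin}(u,x)=h)$.

For deterministic IO's, let $\chi_{t'}=X^{\rm re}_{t'}-X^{\rm id}_{t'}$ be their effect on the state. Call the AO's *masking* if they replace $\varepsilon_{t'}$ by $\varepsilon_{t'}-Z\chi_{t'}$.

**Lemma 6.3.** *Let $f$ have lag $L$ and $R(f,\mathcal U(r))\le R$. Let $D=|\chi_t|>0$. Let $S\subset\{1,\dots,t+L\}$ have $u$ elements and contain every $t'\le t+L$ with $Z\chi_{t'}\ne0$. Under masking AO's of radius $r'$,*

$$P\big(|X^{\rm re}_t-f_t|\ge D/2\big)\ge\sum_{h=0}^u{\rm bin}(h;u,1-r')\Big(1-\frac{4R}{D^2\,{\rm bin}(h;u,r)}\Big)_+.\tag{6.4}$$

*In particular, for each $h$,*

$$D^2\,{\rm bin}(h;u,r)\ge8R\quad\Longrightarrow\quad E|X_t^{\rm re}-f_t|^2\ge\tfrac18D^2\,{\rm bin}(h;u,1-r').\tag{6.5}$$

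*Proof.* Compare with the situation $P_0\in\mathcal U(r)$ that has no IO's, radius $r$, and AO's replacing $\varepsilon_{t'}$ by $\varepsilon_{t'}+Z\chi_{t'}$. In both situations

$$Y^{\rm re}_{t'}=Y^{\rm id}_{t'}+\sigma_{t'}Z\chi_{t'},$$

with i.i.d. indicators $\sigma_{t'}$ that are independent of the ideal process. Their success probability is $r$ under $P_0$ and $1-r'$ in the situation of the lemma. Given $\sum_{t'\in S}\sigma_{t'}=h$, the pair $(X_t^{\rm id},f_t)$ therefore has the same law in both.

The event $\mathcal E=\{|f_t-X_t^{\rm id}|>D/2\}$ has $P_0(\mathcal E)\le4R/D^2$. Its conditional probability given $h$ is thus at most $4R/(D^2\,{\rm bin}(h;u,r))$. Outside $\mathcal E$ we have $|X_t^{\rm id}+\chi_t-f_t|\ge D/2$. Summing over $h$ proves (6.4), and (6.5) follows by keeping one term. ∎

We use the lemma together with three facts.

*Least visible directions.* Fix a mode, and take $x\in E_\mu\setminus\{0\}$ whose support has $\kappa m$ elements. The vector $\mu^{-l}F^{ml}x$ is a polynomial in $l$ that vanishes at no integer. Hence $|F^jx|\ge c\varrho^j$ for all $j\ge0$.

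For each $j$, normalizing either ${\rm Re}\,x$ or ${\rm Im}\,x$ gives a real unit vector $\mathbf e$ with $|F^j\mathbf e|\ge c\varrho^j$. The output $ZF^i\mathbf e$ vanishes outside $\kappa m$ residue classes of $i$. So for the single IO $d_{t-j}=\Delta\mathbf e$, Lemma 6.3 applies with

$$D\ge c\Delta\varrho^j,\qquad u=\kappa j+O(1),\tag{6.6}$$

and with $u=0$ if $\kappa=0$.

*Binomial probabilities.* For $u\ge1$ we have the standard bound

$${\rm bin}(h;u,x)\ge(u+1)^{-1}e^{-u\,{\rm kl}(h/u,\,x)}.\tag{6.7}$$

*Tilting.* For $r'>0$ put $h_s=r^{1-s}(1-r')^s/G_{r'}(s)$. Direct calculation gives

$$(1-s)\,{\rm kl}(h_s,r)+s\,{\rm kl}(h_s,1-r')=-\log G_{r'}(s).\tag{6.8}$$

The difference of the two divergences is $(\log G_{r'})'(s)$. At the minimizer of $G_{r'}$, which lies in $(0,1)$, both therefore equal $I_{\rm MS}(r')$.

### Proof of Theorem 3.4(1)

Take a mode attaining the maximum in (3.6). Then

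$$\theta:=\log\varrho+1/\tau>\kappa I_\bullet(r')/2\ge0.$$

Place an IO of size $\Delta=e^{j/\tau}$ at the prescribed time, in a least visible direction, and use masking AO's. By (6.6), $D\ge ce^{\theta j}=c\Delta^{\tau\theta}$. If $\kappa=0$, both claims follow at once from (6.4) with $u=0$. So let $\kappa>0$.

For $\bullet={\rm P}$, (6.7) shows that $D^2\,{\rm bin}(h;u,r)\to\infty$, uniformly for $h/u$ in a small neighborhood of $1-r'$. Under ${\rm Bin}(u,1-r')$ this neighborhood has probability tending to 1. Hence the right side of (6.4) tends to 1.

For $\bullet={\rm MS}$ and $r'=0$, the claim follows from the previous case, because $I_{\rm MS}(0)=I_{\rm P}(0)=\log(1/r)$.

For $\bullet={\rm MS}$ and $r'>0$, let $s$ minimize $G_{r'}$ and take $h=\lfloor h_su\rfloor$. By (6.7), both $D^2\,{\rm bin}(h;u,r)$ and $D^2\,{\rm bin}(h;u,1-r')$ are at least

$$\exp\{(2\theta-\kappa I_{\rm MS}(r'))j-o(j)\}.$$

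This grows like a positive power of $\Delta$, and (6.5) gives the claim. ∎

### Proof of Theorem 4.1: upper bounds

It suffices to bound the risk of $\hat X$ by a constant when $E\Psi_\alpha(\xi)\le1$ in part (1), or $E\xi^\gamma\le1$ in part (2). For general $\xi$, let $\sigma$ be the larger of 1 and the relevant norm. Apply the filter to $Y/\sigma$ and multiply the result by $\sigma$. The rescaling only decreases the moments of the $\zeta_i^{\rm id}$.

In all cases $E\xi^2\le1$. By (6.1) and Lemma 6.1, we need to bound

$$\sum_ne^{2n}P(W_n>c_0e^n)\tag{6.9}$$

for each mode with $\kappa>0$, and the second moment of (6.1) for the others.

*Modes with $\varrho<1$.* The sum $W=\sum_{i\ge0}w_i\zeta_i$ has bounded second moment by Minkowski's inequality. This settles (6.1). Since $W_n\le W$, the series (6.9) is at most $C\,EW^2$.

*Modes with $\varrho=1$.* Write $k=k_\mu$ and $M=m\bar un$. By (6.3),

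$$W_n\le Cn^{k-1}\sum_{i<M}\zeta_i.$$

By Markov's inequality with fourth moments, the Gaussian parts contribute a bounded amount to (6.9). It remains to bound $\sum_ne^{2n}P(\Sigma_n>y_n)$, where

$$\Sigma_n=\sum_{i<M}|d_{t-i}|,\qquad y_n=ce^n/n^{k-1}.$$

For $\nu>0$ and $a,b\ge0$ we have

$$\sum_{n\ge1}e^{\nu n}n^b\,\mathbf 1\{ce^n/n^a<x\}\le Cx^\nu\log^{\nu a+b}(e+x).\tag{6.10}$$

Indeed, the indicator forces $n\le C\log(e+x)$, and hence $e^n\le Cx\log^a(e+x)$.

Suppose first that the IO's are independent. If $\Sigma_n>y_n$, then one term exceeds $y_n/2$ or two terms exceed $y_n/(2M)$. Thus

$$P(\Sigma_n>y_n)\le M\,P(\xi>y_n/2)+M^2P\big(\xi>y_n/(2M)\big)^2.$$

The last term is $O(n^Ce^{-4n})$ by Chebyshev's inequality. For the first term, (6.10) with $(\nu,a,b)=(2,k-1,1)$ bounds the series by $C\,E\Psi_{2k-1}(\xi)$.

For arbitrary IO's, $\Sigma_n>y_n$ implies that the terms exceeding $y_n/(2M)$ add up to more than $y_n/2$. Thus

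$$P(\Sigma_n>y_n)\le\frac{2M}{y_n}\,E\big[\xi\,\mathbf 1\{\xi>y_n/(2M)\}\big].$$

Now (6.10) with $(\nu,a,b)=(1,k,k)$ bounds the series by $C\,E\Psi_{2k}(\xi)$. In part (2) this expectation is bounded as well, since $\gamma>2$.

*Modes with $\varrho>1$.* We may assume $\gamma\le4$. As $\gamma>\gamma_\mu$, we have $\varrho^2G(2/\gamma)^\kappa<1$. By continuity there is $s\in(2/\gamma,1)$ with $\varrho^{\gamma s}G(s)^\kappa<1$.

Let again $M=m\bar un$. We use the independence of $J_n$ and $\zeta_i$, Markov's inequality of order $\gamma$, and Lemma 6.2 with $r'=r$. This gives

$$\begin{aligned}e^{2n}P(W_n>c_0e^n)&\le e^{2n}\sum_{i<M}P(J_n\ge i)\,P(w_i\zeta_i>c_0e^n/M)\\&\le Cn^Ce^{(2/s-\gamma+\epsilon)n}\sum_{i\ge0}\big(e^\epsilon\varrho^\gamma G(s)^{\kappa/s}\big)^i.\end{aligned}$$

For small $\epsilon$ the geometric series converges and $2/s-\gamma+\epsilon<0$. So (6.9) is bounded. ∎

### Proof of Theorem 4.1: lower bounds

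Let $f$ satisfy $R(f,\mathcal U)\le R$ for some $0<R<\infty$. Since $\mathcal U(r)\subset\mathcal U$, Lemma 6.3 applies. All random IO's below are independent of the ideal process, and we apply the lemma conditionally on them.

**Part (1).** Take $r'=0$ and $h=u$. Then (6.5) reads

$$D^2r^u\ge8R\quad\Longrightarrow\quad E|X_t^{\rm re}-f_t|^2\ge D^2/8.\tag{6.11}$$

Define thresholds $a_j>0$ by $a_j^2=32p^2R\,r^{-j-L-1}$, and let $N=\#\{j\ge0:a_j<\xi\}$.

First use a single IO of size $\xi$ at time $t$, so that $u=L+1$. By (6.11),

$$E[\xi^2\mathbf 1\{\xi>a_0\}]\le8R.\tag{6.12}$$

By Chebyshev's inequality it follows that $\sum_jP(\xi>a_j)\le8R\sum_ja_j^{-2}\le1/2$.

We claim that

$$E[\xi^2N^\alpha\,\mathbf 1\{\xi>a_0\}]\le CR.\tag{6.13}$$

For $\alpha=0$ this is (6.12). Now let $\varrho(F)=1$, so that $\|F^j\|\ge\max\{1,c(1+j)^{k-1}\}$.

*Independent IO's.* Take unit vectors $\mathbf e_j$ with $|F^j\mathbf e_j|=\|F^j\|$, and independent copies $\xi_j$ of $\xi$. Put

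$$d_{t-j}=\xi_j\mathbf 1\{\xi_j>a_j\}\,\mathbf e_j\qquad(0\le j<t).$$

Given $\xi_j$, all the other IO's vanish with probability at least $1/2$. If they do and $\xi_j>a_j$, then (6.11) applies with $D=\xi_j\|F^j\|$ and $u=j+L+1$. These events are disjoint for different $j$. Hence

$$R\ge c\sum_{j<t}(1+j)^{2k-2}E[\xi^2\mathbf 1\{\xi>a_j\}].$$

Letting $t\to\infty$ gives (6.13) with $\alpha=2k-1$.

*Arbitrary IO's.* For each value of $N\ge1$ there are unit vectors $\mathbf e_0,\dots,\mathbf e_{N-1}$ with

$$\Big|\sum_{j<N}F^j\mathbf e_j\Big|=\max_{|y|=1}\sum_{j<N}|(F^j)^\top y|\ge\frac1p\sum_{j<N}\|F^j\|\ge\max\{1/p,\,cN^k\}.$$

The first inequality follows by averaging over the coordinate vectors $y$. On the event $1\le N\le t$, put $d_{t-j}=\xi\mathbf e_j$ for $j<N$. Let all other IO's be zero.

Since $\xi>a_{N-1}$, implication (6.11) applies with $u=N+L$. It gives

$$R\ge c\,E[\xi^2N^{2k}\mathbf 1\{N\le t\}].$$

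Letting $t\to\infty$ proves (6.13) with $\alpha=2k$.

*Conclusion.* On $\{\xi>a_0\}$ we have $\log(e+\xi/a_0)\le CN$. So (6.13) gives $E\Psi_\alpha(\xi/a_0)\le C'$ for a constant $C'\ge1$. Since $\Psi_\alpha(x/\sqrt{C'})\le\Psi_\alpha(x)/C'$, we obtain $\|\xi\|_{\Psi_\alpha}^2\le C'a_0^2\le CR$.

**Part (2).** Take a mode with $\gamma_\mu=\gamma^*$. Fix $\gamma''$ with $\max(\gamma',2)<\gamma''<\gamma^*$, and put $s=2/\gamma''\in(1/2,1)$. Then

$$\eta:=\log\big(\varrho^2G(s)^\kappa\big)>0.$$

Let $r'=r$, $I_0={\rm kl}(h_s,r)$ and $I_1={\rm kl}(h_s,1-r)$. As $h_s>1/2$, we have $I_0>{\rm kl}(1/2,r)=-\log G(1/2)$. By (2.9),

$$\lambda:=\kappa I_0/2-\log\varrho+\eta/4>0.$$

Suppose that $P(\xi\ge\Delta\sqrt R)\ge\Delta^{-\gamma''}$ for some large $\Delta$. Put $j=\lfloor\lambda^{-1}\log\Delta\rfloor$. With probability $\Delta^{-\gamma''}$, let an IO of size $\Delta\sqrt R$ occur at time $t-j$ in a least visible direction. Use the corresponding masking AO's whether or not it occurs. This situation lies in $\mathcal U^{\rm ind}(r,\xi)$.

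By (6.6),

$$D^2\ge cR\,e^{(\kappa I_0+\eta/2)j}.$$

For $h=\lfloor h_su\rfloor$ and large $\Delta$, the hypothesis of (6.5) therefore holds by (6.7). Using (6.8) in the last step, we get

$$\begin{aligned}R&\ge\tfrac18\Delta^{-\gamma''}D^2\,{\rm bin}(h;u,1-r)\\&\ge R\exp\{(-2\lambda/s+\kappa I_0-\kappa I_1)j-o(j)\}\\&=R\exp\{\eta j/(2s)-o(j)\}.\end{aligned}$$

This is impossible for $\Delta\ge\Delta_0$, where $\Delta_0$ does not depend on $f$, $R$ or $\xi$. Thus $P(\xi\ge\Delta\sqrt R)<\Delta^{-\gamma''}$ for all $\Delta\ge\Delta_0$. Integration gives $\|\xi\|_{\gamma'}^2\le CR$.

**Part (3).** Fix $\Delta>0$ with $P(\xi\ge\Delta)>0$. With this probability, let an IO of size $\Delta$ occur at time $t-j$, in a least visible direction of the given mode. Use masking AO's of radius $r$, and take $h=\lfloor u/2\rfloor$. By (6.6) and (6.7), both products in (6.5) are at least

$$\big(\varrho^2G(1/2)^\kappa\big)^je^{-o(j)}.$$

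This tends to infinity with $j$, contradicting $R<\infty$. ∎
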